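# On the Number of Evaluations of the Trend Needed in Non-Linear Multidimensional Dynamic Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

A root in $\mathbf R^k$, $k\ge2$, is moved by non-linear maps with Lipschitz constants $1+cn^{-\beta}$ and by an unknown drift $O(n^{-1/2})$. The regression function satisfies Sorour's conditions M 1, M 2 and is observed once per step. We ask how many evaluations of the maps per step are needed for convergence with probability one. Suppose that only the current map can be evaluated. For $1/2<\beta<1$ the answer is $\Gamma_n^{k-1+o(1)}$, where $\Gamma_n$ is the product of the first $n$ Lipschitz constants. For $\beta=1$, $c>1/2$, the critical power of $n$ lies between $(k-1)(c-\frac12)-2$ and $(k-1)(c-\frac12)$. A weaker lower bound is proved when past and future maps can also be evaluated. Both lower bounds hold for randomized procedures and exact observations.

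## 1. INTRODUCTION

Dupač [6] adapted the method of Robbins and Monro [11] to a root with a nearly linear trend, and Uosaki [13] admitted a non-linear trend on the line.

Sorour [12] treated the motion $\theta_{n+1}=g_n(\theta_n)+v_n$ in $\mathbf R^k$, where $g_n$ has Lipschitz constant $\gamma_n$. His gains satisfy $\sum a_n=\infty$, $\sum a_n^2<\infty$ and $\|v_n\|=o(a_n)$. Under M 1 and M 2 below, he proved convergence if $\sum(\gamma_n-1)^+<\infty$ (his condition G 2). To replace this by $(\gamma_n-1)^+=o(a_n)$ (his G 3), he required the radial component of the regression function to grow linearly. His recursion evaluates $g_n$ once per step.

Chen and Uosaki [4] later analysed a recursion with randomly varying truncations. Lower bounds for tracking, such as those of Khodadadian [7], measure the effect of noise. Du et al. [5] bound the number of particles needed by a particular filter. We know of no earlier lower bound on the evaluations of the trend needed by an arbitrary procedure in Sorour's problem.

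We show that the number of evaluations limits how far his conditions can be relaxed. Take $\gamma_n=1+n^{-\beta}$, $1/2<\beta<1$, and $v_n=0$, which G 3 permits. Under M 1 and M 2 the root can still be tracked. However, no procedure with polynomially many evaluations does so for all such systems, even in the plane and without noise. The obstacle disappears on the line and for affine trends. Section 4 contains the lower bounds, Section 5 a nearly matching procedure, and Section 6 the consequences.

In the lower bounds, the trend slightly bends the set of possible roots in every step, and the unknown bend masks the observation like a one-time pad. Hiding information in small bumps is a standard device of oracle complexity [9]. The upper bound uses centre points [10], a removal of simplices in the manner of Birch [1], multiplicative weights [3], on-line gradient steps [14] and Birgé's selection rule [2]. For a fixed convex objective, noisy cutting planes followed by selection from a list appear in [8].

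## 2. DESCRIPTION OF THE PROCEDURES

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm. A *system* consists of non-random measurable maps $M_n,g_n:\mathbf R^k\to\mathbf R^k$, non-random vectors $\theta_1,v_n$, and observation errors $W_n$. The single root $\theta_n$ of $M_n(x)=0$ obeys

$$\theta_{n+1}=g_n(\theta_n)+v_n. \tag{2.1}$$

A *call* returns the value $g_m(p)$ for a chosen index $m$ and point $p$. In step $n$, a *procedure with budget* $q_n\ge1$ makes at most $q_n$ calls. It then chooses a point $x_{n+1}$, observes

$$Y_{n+1}=M_{n+1}(x_{n+1})+W_{n+1}, \tag{2.2}$$

and announces an estimate $X_{n+1}$. Each choice may depend on all earlier answers and on independent randomization. Memory and other computations are unrestricted.

The procedure is *synchronous* if it calls only $g_n$ in step $n$. Sorour's recursion $x_{n+1}=g_n(X_n)$, $X_{n+1}=x_{n+1}-a_nY_{n+1}$ is synchronous with budget 1.

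## 3. CONDITIONS

*Conditions on the regression function*

**M 1:** $\|M_n(x)\|\le A\|x-\theta_n\|+B$ for some constants $A,B$.

**M 2:** For every $\delta>0$,
$$\varrho(\delta)=\inf_n\ \inf_{\|x-\theta_n\|>\delta}\frac{(x-\theta_n,M_n(x))}{\|x-\theta_n\|}>0 .$$

*Conditions on the trend*

The sequences $\gamma_n\ge1$ and $\nu_n\ge0$ are given. Put $R_1=1$ and $R_{n+1}=\gamma_nR_n+\nu_n$.

**G 1:** $\|g_n(x)-g_n(y)\|\le\gamma_n\|x-y\|$ for all $x,y$.

**V:** $\|v_n\|\le\nu_n$.

**P:** $\gamma_n=1+cn^{-\beta}$ and $\nu_n=O(n^{-1/2})$, where either $\beta=1$, $c>1/2$, or $1/2<\beta<1$, $c>0$.

Under P, $R_n$ has the order of $\Gamma_n=\gamma_1\cdots\gamma_n$. This order is $n^c$ in the first case and $\exp(cn^{1-\beta}/(1-\beta))$ in the second.

*Condition on the errors*

**W:** Given the whole history, including $x_n$, the error $W_n$ has mean zero and second moment at most a constant $\sigma^2$.

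A procedure *succeeds* if $\|X_n-\theta_n\|\to0$ with probability one for every system satisfying M 1, M 2, G 1, V and W. It *breaks down* if, for every $\varepsilon>0$, there is such a system, with $W_n=0$ and infinitely differentiable $g_n$, for which
$$\mathsf P(\|X_n-\theta_n\|\to\infty)\ge1-\varepsilon .$$

## 4. DIVERGENCE IN THE CASE WHERE THE BUDGET IS SMALL

In this section $s=k-1\ge1$. Points are written as $x=(y,z)$ with $y\in\mathbf R^s$, and $|y|$ is the $\ell^1$ norm. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$.

### The regression function

Let $\Phi$ be the standard normal distribution function. Put
$$U(w,\zeta)=\begin{cases}1-\Phi(\zeta)/\Phi(w),&\zeta\le w,\\ 1-\Phi(-\zeta)/\Phi(-w),&\zeta>w.\end{cases}$$
If $\zeta$ is standard normal, then $U(w,\zeta)$ is uniform on $[0,1)$ and independent of $\operatorname{sgn}(w-\zeta)$. From $1-a\le-\log a$ and the Mills ratio bound $\Phi'(t)/\Phi(t)\le1+(-t)^+$ we get

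$$U(w,\zeta)\le(1+|\zeta|)\,|w-\zeta|. \tag{4.1}$$

Enumerate $\{-1,1\}^s$ as $\chi_0=(1,\dots,1),\chi_1,\dots,\chi_{2^s-1}$. Let $K,\ell,\tau\ge1$, $H>0$, $\zeta\in\mathbf R$, and let $o,\bar u,u\in\mathbf R^s$ satisfy

$$|\bar u-o|\le\ell H,\qquad |u-\bar u|\le H/2. \tag{4.2}$$

Put $h=4^{s+2}\tau\ell/K$ and $\theta=(u,h\zeta)$. For $x=(y,z)$, let $U=U(z/h,\zeta)$, and let $f$ be the coordinatewise product of $\chi_{\lfloor2^sU\rfloor}$ and $\operatorname{sgn}(y-\bar u)$. Define
$$F(x)=\big(3f,\ \kappa(y)\operatorname{sgn}(z-h\zeta)\big),\qquad \kappa(y)=1+K\big(H+|y-o|/\ell\big).$$
Call $x$ *close* if $|y-\bar u|<H$. At close points set $M(x)=(x-\theta)/\|x-\theta\|$, with $M(\theta)=0$. Elsewhere set $M=F$.

**Lemma 4.1.** (a) If $|\zeta|\le2^s\tau$, then for all $x$
$$\|M(x)\|\le6sK\|x-\theta\|+3s+1,\qquad (M(x),x-\theta)\ge\|x-\theta\|.$$

(b) If $\zeta$ is standard normal, then for each $x$ the distribution of $F(x)$ does not depend on $u,\bar u$.

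**Proof.** In (a) we may assume that $x$ is not close. Then $\frac12|y-\bar u|\le|y-u|\le\frac32|y-\bar u|$. The first inequality follows from
$$\kappa(y)-1\le K(2H+|y-\bar u|)\le6K|y-u| .$$

If $U<2^{-s}$, then $f=\operatorname{sgn}(y-\bar u)$, so
$$3(f,y-u)\ge3(|y-\bar u|-H/2)\ge|y-u|.$$
Otherwise (4.1) gives $|z-h\zeta|\ge8\ell/K$. Hence
$$(\kappa(y)-1)|z-h\zeta|\ge8(\ell H+|y-o|)\ge4|y-u|,$$
while $3(f,y-u)\ge-3|y-u|$. In both cases $(F(x),x-\theta)\ge|y-u|+|z-h\zeta|\ge\|x-\theta\|$.

In (b), $f$ is uniform on $\{-1,1\}^s$ and independent of $\operatorname{sgn}(z-h\zeta)$, whatever $\bar u$ is. ∎

### The trend

Fix a smooth $\psi:\mathbf R\to[0,1]$ with $\psi(t)=1$ for $|t|\le\frac14$, $\psi(t)=0$ for $|t|\ge\frac34$, and $\sum_{i\in\mathbf Z}\psi(t-i)^2=1$. Let $\Psi(w)=\prod_{l\le s}\psi(w_l)$. Suppose that numbers $\tau_n,N_n,\ell_n\ge1$ satisfy

$$\sum_n\big(\tau_n^2N_n\ell_n/R_n\big)^2<\infty. \tag{4.3}$$

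Take independent standard normal variables $\omega_{n,i}$, $i\in\mathbf Z^s$. With $[\,\cdot\,]_\tau$ denoting projection onto $[-\tau,\tau]$, put
$$\zeta_n(w)=\sum_i[\omega_{n,i}]_{\tau_n}\Psi(w-i).$$
At most $2^s$ terms are non-zero at any point. Thus $|\zeta_n|\le2^s\tau_n$, and $\zeta_n$ has Lipschitz constant at most $C_s\tau_n$, where $C_s$ depends only on $s$.

Let $h_n=4^{s+2}\tau_n\ell_n/K$ and $\eta_n=(2C_s\tau_nh_nN_n/R_n)^2$. By (4.3), we can choose $K$ so that $\sum\eta_n\le1/2$. Define $r_1=1$ and $r_{n+1}=\gamma_n(1-\eta_n)r_n+\nu_n$. Induction gives $r_n\ge R_n\prod_{i<n}(1-\eta_i)\ge R_n/2$. Put

$$g_n(y,z)=\big(\gamma_n(1-\eta_n)y,\ h_n\zeta_n(N_ny/r_n)\big). \tag{4.4}$$

The squared Lipschitz constant of $g_n$ is at most $\gamma_n^2(1-\eta_n)^2+\eta_n\le\gamma_n^2$, so G 1 holds.

Let $\xi\in\mathbf R^s$ be random, independent of the $\omega_{n,i}$, with $|\xi|\le1$. Take $\theta_1=(\xi,0)$ and $v_n=(\nu_n\xi,0)$. Then V holds and
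$$\theta_{n+1}=\big(r_{n+1}\xi,\ h_n\zeta_n(N_n\xi)\big).$$
Let $M_1(x)=x-\theta_1$. Let $M_{n+1}$ be the function of Lemma 4.1 with $u=r_{n+1}\xi$, $\zeta=\zeta_n(N_n\xi)$, $\tau=\tau_n$, $\ell=\ell_n$, and with $o,\bar u,H$ specified below.

Every realization is a system satisfying M 1, M 2, G 1 and V. By Fubini's theorem, to prove breakdown it suffices to obtain divergence with probability at least $1-\varepsilon$ for this random system.

**Theorem 4.1.** If $k\ge2$ and

$$\sum_n\big(q_n/R_n^{k-1}\big)^p<\infty\quad\text{for some }0<p<\frac2{k+3}, \tag{4.5}$$

then every synchronous procedure with budget $q_n$ breaks down.

**Proof.** Let $\pi_n=q_n/R_n^s$ and $\varepsilon_n=\delta\pi_n^p$, with $\delta>0$ so small that $\sum\varepsilon_n\le1/2$. Choose
$$\tau_n^2=2\log(1/\varepsilon_n),\qquad N_n=(q_n/\varepsilon_n)^{1/s},\qquad \ell_n=\varepsilon_n^{-1/s}.$$
The terms of (4.3) are $O(\pi_n^{(2-4p)/s}\log^2\pi_n)$. Since $(2-4p)/s>p$, the series converges. Take $\xi$ uniform on $\{|\xi|\le1\}$, and let $o=0$, $\bar u=u$, $H=r_{n+1}/\ell_n$.

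Let $I_n=\{i:\Psi(N_n\xi-i)\ne0\}$. We compare the true run of the procedure with an *auxiliary run*, which uses the same randomization and differs in two respects.

- In answering calls, the coefficients $\omega_{n,i}$, $i\in I_n$, are replaced by independent copies.
- The observation in step $n$ is always answered by $F$, computed with $\zeta_n^*=\sum_{i\in I_n}\omega_{n,i}\Psi(N_n\xi-i)$ in place of $\zeta$.

Given $\xi$, the modified coefficients and the $\zeta_n^*$ are all independent and standard normal. By Lemma 4.1(b), the distribution of the auxiliary run does not depend on $\xi$. That run is therefore independent of $\xi$.

Consider the following events in its step $n$.

1. Some call is made at $(y,z)$ with $\|N_ny/r_n-N_n\xi\|_\infty\le2$.
2. The observation point or the estimate is close.
3. $|\omega_{n,i}|>\tau_n$ for some $i\in I_n$.

Their probabilities are $O(q_nN_n^{-s})$, $O(\ell_n^{-s})$ and $O(e^{-\tau_n^2/2})$. Each is $O(\varepsilon_n)$, with a constant depending only on $s$. For small $\delta$, with probability at least $1-\varepsilon$ none of them ever occurs.

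In that case no call involves a replaced coefficient, $\zeta_n^*=\zeta_n(N_n\xi)$, and $M_{n+1}=F$ at every observation point. The two runs then coincide, and
$$\|X_{n+1}-\theta_{n+1}\|\ge H/s\ge R_n/(2s\ell_n).$$
The right-hand side tends to infinity by (4.3). ∎

A procedure which can return to earlier maps may try to decode old observations. The next theorem shows that its cost still grows with the dimension.

**Theorem 4.2.** Let $k\ge2$, $\inf_n R_nn^{-c}>0$, and $q_n=O(n^b)$, where $b\ge0$ and
$$4b+6<(k-1)(c-\tfrac12).$$
Then every procedure with budget $q_n$, synchronous or not, breaks down.

**Proof.** Choose $\mu>2(b+1)/s$ and $2/s<\mu'\le\mu$ with $2\mu+\mu'<c-\frac12$. Take a large integer $t_1$ and put $t_{j+1}=t_j^2$. Divide the steps into epochs $E_1=[1,t_2)$ and $E_j=[t_j,t_{j+1})$, $j\ge2$. Let
$$m_j=\lceil t_j^\mu\rceil,\qquad P_0=s,\qquad P_j=4m_jP_{j-1}\le s8^jt_j^{2\mu}.$$
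For $n\in E_j$ take $N_n=P_j$, $\ell_n=t_j^{\mu'}$ and $\tau_n=\log t_j$. For $j\ge2$, the contribution of $E_j$ to (4.3) is $O(64^jt_j^{4\mu+2\mu'+1-2c}\log^4t_j)$, so (4.3) holds.

Let $d_j$ be independent and uniform on $\{0,\dots,m_j-1\}^s$. Put $\xi_j=\sum_{i\le j}d_i/P_i$ and $\xi=\lim\xi_j$. Since $(m_i-1)/P_i\le\frac14(P_{i-1}^{-1}-P_i^{-1})$, we have
$$P_j\xi_j\in\mathbf Z^s,\qquad P_j(\xi-\xi_j)\in[0,\tfrac14]^s\qquad(j\ge0).$$
Hence $|\xi|\le1$, and $\zeta_n(N_n\xi)=[\omega_{n,P_j\xi_j}]_{\tau_n}$ for $n\in E_j$. For these $n$ choose
$$o=r_{n+1}\xi_{j-1},\qquad \bar u=r_{n+1}\xi_j,\qquad H=\frac{sr_{n+1}}{\ell_nP_{j-1}} .$$
Then $|\bar u-o|\le\ell_nH/4$ and $|u-\bar u|\le\ell_nH/(16m_j)$, which gives (4.2). In epoch $j$, the function $F$ depends on the digits only through $d_1,\dots,d_j$.

The $j$-th auxiliary run covers the first $j$ epochs, and all its observations are answered by $F$. In the epochs before $j$ the true value of $\zeta$ is used. For $n\in E_j$ we use $\zeta=\omega_{n,P_j\xi_j}$, and replace this coefficient by an independent copy in answering calls of $g_n$. All other maps are unchanged. By Lemma 4.1(b), given $d_1,\dots,d_{j-1}$, this run is independent of $d_j$.

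Let $B_j$ be the event that one of the following happens in this run.

1. Some $g_n$, $n\in E_j$, is called at $(y,z)$ with $\|P_jy/r_n-P_j\xi_j\|_\infty\le1$.
2. An observation point or an estimate in epoch $j$ is close.
3. $|\omega_{n,P_j\xi_j}|>\tau_n$ for some $n\in E_j$.

There are $O(t_j^{2(b+1)})$ calls, and each satisfies the first condition for at most $3^s$ values of $d_j$. A given point is close for at most $(9sm_j/\ell_n)^s$ values. Thus
$$\mathsf P(B_j)=O\big(t_j^{2(b+1)-s\mu}+t_j^{2-s\mu'}+t_j^2e^{-(\log t_j)^2/2}\big),$$
with a constant independent of $j$ and $t_1$. For large $t_1$ we have $\sum\mathsf P(B_j)\le\varepsilon$.

Suppose that no $B_j$ occurs. We claim that the true run agrees with the $j$-th auxiliary run through epoch $j$. By induction on $j$, the true run has no close observation point before epoch $j$, so those observations are answered by $F$. Since $B_j$ does not occur, all calls and the remaining observations also receive the same answers, one after another. This proves the claim.

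Consequently no estimate is close, and
$$\|X_{n+1}-\theta_{n+1}\|\ge H/s\ge R_n/(2N_n\ell_n)\to\infty .\qquad∎$$

## 5. CONVERGENCE IN THE CASE WHERE THE BUDGET IS LARGE

**Theorem 5.1.** Let $k\ge1$ and let P hold. There is a synchronous procedure which succeeds and has budget

$$q_n=O\Big(\big(R_nn^{-\beta/2}\big)^{k-1}\,n^{1-\beta}\,(\log n)^{C_k}\Big), \tag{5.1}$$

where $C_k$ depends only on $k$. It does not use $A$, $B$, $\varrho$, $\sigma$ or a bound on $\theta_1$.

The following lemma allows many approximations to share one observation.

**Lemma 5.1.** Let $p_1,\dots,p_N\in\mathbf R^k$ have weights $w_i>0$ with sum $w$. Let $L\ge1$, $D>0$ and $\varkappa=1/(2(k+1)^2)$. There are a point $x$, numbers $\lambda_i\in[0,1]$ and functions $\phi_i:\mathbf R\to[-2L,2L]$ such that, with $d_i=\|x-p_i\|+D$,

(a) $\phi_i(z)\ge\lambda_i(\min(z,L)-1/L)$;

(b) $|\phi_i(az)-\phi_i(z)|\le2L|\log a|$ for $a>0$;

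(c) $\sum_iw_i\phi_i\big((Y,x-p_i)/d_i\big)\le-2\varkappa w/L$ for every $Y\in\mathbf R^k$.

**Proof.** By the centre point theorem [10], there is an $x$ such that every closed half-space containing $x$ has weight at least $w/(k+1)$.

While $x$ lies in the convex hull of the points with positive remaining weight, use Carathéodory's theorem to choose a set $S$ of at most $k+1$ of them whose hull contains $x$. Subtract from each member of $S$ the least remaining weight $\pi_S$ in $S$. Each such operation exhausts a point, so the process ends. At the end some closed half-space containing $x$ has lost all its weight. Therefore
$$\sum_{S\ni i}\pi_S\le w_i,\qquad \sum_S\pi_S\ge2\varkappa w .$$

For each $S$ there are convex coefficients $\lambda_{S,i}$ with $\sum_{i\in S}\lambda_{S,i}(x-p_i)/d_i=0$. Put
$$h_\lambda(z)=\max\{\lambda(\min(z,L)-1/L),\,-2L\},\qquad Z_i=(Y,x-p_i)/d_i.$$
Then $\sum_{i\in S}h_{\lambda_{S,i}}(Z_i)\le-1/L$. Indeed, if one term equals $-2L$, the others add up to at most $L$. Otherwise the sum is at most $\sum\lambda_{S,i}(Z_i-1/L)=-1/L$.

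Take $\phi_i=w_i^{-1}\sum_{S\ni i}\pi_Sh_{\lambda_{S,i}}$ and $\lambda_i=w_i^{-1}\sum_{S\ni i}\pi_S\lambda_{S,i}$. This gives (a) and (c). Property (b) follows from $|zh_\lambda'(z)|\le2L$. ∎

**Proof of Theorem 5.1.** In the period $t\le n<2t$, where $t=2^j$, put $L=j^2$. All estimates are for large $j$. Constants $C$ may depend on the system, but not on $j$.

To *carry* a point is to apply the current map to it in each step, at the cost of one call. If $p$ is carried for $m$ steps from a time $n\ge t$, then

$$\|p_{n+m}-\theta_{n+m}\|\le e^{cmt^{-\beta}}\big(\|p_n-\theta_n\|+Cmt^{-1/2}\big). \tag{5.2}$$

We always carry the origin from time 1. Its position $o_n$ satisfies $\|o_n-\theta_n\|\le LR_n$ for large $j$.

Observations at even times serve a *search*, started afresh in each period. Those at odd times serve a *selection*, which produces the estimates.

**The search.** It consists of phases. A phase receives a list of points and a number $\Delta$, and returns a new list and $\Delta/2$. A list is *correct* if one of its points is within its $\Delta$ of the root. We start with the correct list $\{o_t\}$ and $\Delta=LR_t$, and stop when $\Delta<4L^3$.

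At the start of a phase, replace each point by a $\Delta L^{-5}$-net of the ball of radius $\Delta$ around it. This gives $N$ *particles*, each of weight 1. The phase has $T$ rounds, one at each even time. In a round, apply Lemma 5.1, observe $Y$ at $x$, put $Z_i=(Y,x-p_i)/d_i$, and multiply $w_i$ by $1+L^{-4}\phi_i(Z_i)$. The particles and the points already entered in the new list are carried.

- A phase is *coarse* if $\Delta>t^{\beta/2}L^{-4}$. Then $D=\Delta L^{-4}$ and $T=\lceil L^7\log R_t\rceil$. In a round at time $n$, let $\Pi$ be a hyperplane through $x$ orthogonal to $Y$. Enter in the new list a $\Delta/16$-net of the part of $\Pi$ within $2LR_n$ of $o_n$.

- Otherwise it is *fine*. Then $D=\Delta/4$ and $T=\lceil L^3D^2\rceil$. In each round, move every particle by
$$p_i\leftarrow p_i-L^{-2}\lambda_i\mathbf 1\{Z_i\le L\}\,Y/d_i. \tag{5.3}$$
Then enter $x$ in the new list with probability $D^{-2}$, by an independent toss, unless the list already has $L^5$ points. An empty final list is replaced by $\{o_n\}$.

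The nets in the hyperplanes have $O((LR_n/\Delta)^{k-1})$ points. Hence the search holds at time $n$ at most
$$L^{O(1)}(\log R_t)(R_nt^{-\beta/2})^{k-1}$$
points. This agrees with (5.1), since $\log R_t=O(t^{1-\beta}\log t)$. It also gives $\log N=O(\log R_t)$.

There are $O(\log R_t)$ coarse phases, lasting $L^{O(1)}t^{2-2\beta}$ steps in all. There are at most $j$ fine phases, lasting $O(t^\beta L^{-5})$ steps in all. The search thus ends within $o(t)$ steps. These bounds do not depend on the system, so we may begin the procedure in a fixed period from which on they leave enough time.

**Two basic inequalities.** Suppose that a phase receives a correct list. Fix a particle $p$ which starts within $\Delta L^{-5}\le D/L$ of the root, and omit its index.

By (c), the total weight after $m$ rounds is at most $N\exp(-2\varkappa mL^{-5})$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, the weight of $p$ is at least $\exp(L^{-4}\sum\phi(Z)-4mL^{-6})$. So for every $m$,

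$$\sum_{\text{first }m\text{ rounds}}\phi(Z)\le L^4\log N-\varkappa m/L. \tag{5.4}$$

Let $\theta$ be the current root and put $Z^*=(Y,x-\theta)/d$. Call a round *near* if $\|x-\theta\|\le D$, and *far* otherwise. Note that $D\ge1$.

Assume $\|p-\theta\|\le D$. Then $d\ge\|x-\theta\|$, and in a far round $d\le3\|x-\theta\|$. Thus $Z^*$ has conditional variance at most $\sigma^2$. Its conditional mean is non-negative, and is at least $\varrho(1)/3$ in a far round. We use

$$\min(a+e,L)\ge a+e-e^2/(2L)\qquad(a\le L/2,\ e\in\mathbf R). \tag{5.5}$$

Writing $\mathsf E'$ for expectation given the past, we obtain

$$\mathsf E'\big(\min(Z^*,L)-1/L\big)\ge-CL^{-1}\mathbf 1\{\text{near}\}. \tag{5.6}$$

**A coarse phase.** Here $Tt^{-1/2}\to0$, so by (5.2) the particle $p$ stays within $D$ of the root. By (a) and (5.6), the variables $\phi(Z^*)\mathbf 1\{\text{far}\}$ have non-negative conditional means. They are bounded by $2L$. By Azuma's inequality, their sum is at least $-\varkappa T/(2L)$, except with probability at most
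$$\exp\big(-\varkappa^2T/(32L^4)\big)\le e^{-L^2}.$$

Suppose that this bound on the sum holds, and that the root is farther than $\Delta/16$ from $\Pi$ in every round. Then all rounds are far, and
$$|Z-Z^*|\le\|Y\|D/d\le16L^{-4}|Z^*|.$$
By (b), $\sum\phi(Z)\ge-\varkappa T/(2L)-64TL^{-3}$. This contradicts (5.4), because $L^4\log N\le TL^{-2}$.

So in some round the root is within $\Delta/16$ of $\Pi$. Its projection on $\Pi$ lies within $2LR_n$ of $o_n$, so an entered point is within $\Delta/8$ of the root. By (5.2), the new list is correct.

**A fine phase.** Here $L^4\log N\le D^2$. In the first fine phase this follows from $D\ge t^{\beta/2}L^{-4}/8$ and $\beta>1/2$. In the later ones it follows from $N\le L^{O(1)}$ and $D\ge L^3$.

Let $V_m=\|p-\theta\|^2$ at the start of round $m+1$, and let $V'$ be its value just after the move (5.3). We have
$$(Y,p-\theta)/d=Z^*-Z,\qquad \mathbf 1\{Z\le L\}(Z^*-Z)\ge\min(Z^*,L)-\min(Z,L).$$
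Together with (a), these give
$$V'\le V_m-2L^{-2}\lambda\big(\min(Z^*,L)-1/L\big)+2L^{-2}\phi(Z)+L^{-4}\|Y\|^2/d^2 .$$
If $V_m\le D^2$, then $\mathsf E'\|Y\|^2/d^2\le C$ by M 1 and W. Hence $\mathsf E'V'\le CD^2$, and (5.2) gives
$$\mathsf E'(V_{m+1}-V')\le C(t^{-\beta}D^2+t^{-1/2}D)\le CL^{-4}.$$

Define
$$S_m=V_m+2L^{-2}\Big(L^4\log N-\varkappa m/L-\sum_{\text{first }m\text{ rounds}}\phi(Z)\Big).$$
By (5.4), $S_m\ge V_m$. Also $S_0\le3D^2L^{-2}$. While $V_m\le D^2$, the preceding estimates and (5.6) yield
$$\mathsf E'(S_{m+1}-S_m)\le-\varkappa L^{-3}+CL^{-3}\mathbf 1\{\text{near}\}.$$

Let $m^*$ be the first $m$ at which $V_m>D^2$, or $m=T$, or at least $TL^{-2}$ rounds have been near. Optional stopping gives
$$\mathsf E\big(S_{m^*}+\varkappa L^{-3}m^*\big)\le CD^2L^{-2}.$$
In the first two cases the variable in brackets is at least $\varkappa D^2$. So, except with probability $O(L^{-2})$, there are at least $TL^{-2}\ge LD^2$ near rounds.

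The probability that so many near rounds occur and all their tosses fail is at most $e^{-L}$. The expected number of successful tosses is at most $2L^3$, so the list fills up with probability at most $2L^{-2}$. Finally, $Tt^{-\beta}\to0$ and $Tt^{-1/2}\le2D/L$. By (5.2), a point entered in a near round ends within $2D=\Delta/2$ of the root. The new list is therefore correct except with probability $O(L^{-2})$.

Altogether, the search of period $j$ fails with probability $O(te^{-L^2}+jL^{-2})=O(j^{-3})$. With probability one, all but finitely many searches end with at most $L^5$ points, one of which is within $4L^3$ of the root.

**The selection.** It works in consecutive blocks. Each block uses the value of $L$ at its start. Its *centres* are the current estimate (initially $o_n$) and the final points of any search which ended during the preceding block, carried to the present time. Its *candidates* form $1/L$-nets of the balls of radius $L^4$ around the centres. During the block the candidates and the old estimate are carried, and the latter is announced.

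Each pair $p,p'$ of candidates is compared in $L^4$ rounds. In a round we observe $Y$ at $(p+p')/2$ and record $[(Y,e)]_L$, where $e=(p'-p)/\|p'-p\|$, or $e=0$ if the points coincide. If the sum of the records is positive, $p$ *beats* $p'$. Otherwise $p'$ beats $p$.

At the end of the block, the *index* of a candidate is its greatest distance from a candidate which beats it, or zero if there is none. A candidate of least index becomes the new estimate. The number of candidates and the length of the block are $L^{O(1)}$, so (5.1) is preserved.

Fix $0<\delta<1$, and suppose that some centre is within $L^4$ of the root. By (5.2), some candidate $p$ stays within $2/L$ of the root throughout the block. Consider a round comparing $p$ with $p'$ in which $\|p'-p\|>4\delta$. The midpoint $x$ satisfies $\frac12\|x-p\|\le\|x-\theta\|\le2\|x-p\|$. Therefore
$$(M_n(x),e)\ge\frac{\varrho(\delta)\|x-\theta\|-2(A\|x-\theta\|+B)/L}{\|x-p\|}\ge\frac{\varrho(\delta)}3 .$$
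By (5.5), the record has conditional mean at least $\varrho(\delta)/4$. Interchanging $p$ and $p'$ only changes its sign.

If $\|p'-p\|>5\delta$ at the end of the block, then by G 1 this distance exceeded $4\delta$ throughout. By Azuma's inequality, the probability that some such $p'$ beats $p$ is at most
$$L^{O(1)}\exp\big(-\varrho(\delta)^2L^2/32\big).$$
At most $2^j$ blocks start in period $j$, and $L^2=j^4$, so these probabilities are summable.

Outside these exceptional events, both $p$ and the chosen candidate have index at most $5\delta$. If they differ, one beats the other, so their distance is at most $5\delta$. The new estimate is then within $6\delta$ of the root, and it is a suitable centre for the next block.

With probability one, the exceptional events eventually cease, and a later search supplies a suitable centre. By (5.2), $\limsup\|X_n-\theta_n\|\le7\delta$. Letting $\delta\to0$ along a sequence completes the proof. ∎

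## 6. CONSEQUENCES FOR THE CONDITIONS ON THE TREND

**Theorem 6.1.** Let $k\ge2$.

(a) Let P hold with $\beta<1$. Some synchronous procedure with budget $O(n\Gamma_n^{k-1})$ succeeds. Every synchronous procedure with budget $O(n^{-b}\Gamma_n^{k-1})$, $b>(k+3)/2$, breaks down. Every procedure with a polynomial budget, synchronous or not, breaks down.

(b) Let P hold with $\beta=1$. Let $b^*$ be the infimum of those $b\ge0$ for which some synchronous procedure with budget $O(n^b)$ succeeds. Then
$$(k-1)(c-\tfrac12)-2\le b^*\le(k-1)(c-\tfrac12).$$

(c) Let $\gamma_n=1+c/n$, $c\ge0$, and $\nu_n=0$. There is an exponent $b$ such that in every dimension some procedure with budget $O(n^b)$ succeeds if and only if $c\le1/2$.

(d) Let $\gamma_n=1$ and $\nu_n=n^{-1/2+\varepsilon}$, $\varepsilon>0$. If $(k-1)\varepsilon>4b+6$, every procedure with budget $O(n^b)$ breaks down.

**Proof.** Parts (a) and (b) follow by inserting the order of $R_n$ in Theorems 4.1, 4.2 and 5.1. In (c), use Theorem 4.2 if $c>1/2$. If $c\le1/2$, use Theorem 5.1 with $1/2+1/k$ in place of $c$, which gives budget $O(n)$. In (d), $R_n$ has order $n^{1/2+\varepsilon}$, and Theorem 4.2 applies. ∎

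By (a), G 3 cannot replace G 2 in Sorour's Theorem 4.1, even if his recursion is exchanged for any procedure with polynomially many calls. That theorem admits the drift $n^{-1/2-\varepsilon}$ in every dimension with one call per step. By (d), the exponent $1/2$ cannot be improved in all dimensions with a polynomial budget of fixed degree.

The superpolynomial cost in (a) needs both non-linearity and $k\ge2$. For $k=1$ the budget (5.1) is $o(\sqrt n)$. If the $g_n$ are known to be affine, $k+1$ calls determine each of them, and the procedure of Section 5 can be run with that budget.

We have not closed the gap of 2 in (b), nor determined the exponent for non-synchronous procedures. Theorem 5.1 does not assert convergence in the mean square. The regression functions of Section 4 are discontinuous, as M 1 and M 2 allow.
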